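# Analytic joint blind source separation when source component vectors are correlated across unknown pairs of datasets

Claude

*Autonomous unpublished manuscript*

***Abstract*—Exact recovery results for joint blind source separation (JBSS) usually assume that distinct source component vectors (SCVs) are uncorrelated. We allow distinct SCVs to be arbitrarily correlated within each of the $K$ datasets, and also between each dataset and up to $d$ unknown others. For generic SCV covariances and exact statistics, we give an analytic solution that recovers and aligns all $N$ SCVs whenever $K\ge 2d+4$. This threshold is sharp: for $K\le 2d+3$, except at $(K,d)=(5,1)$, every choice of positive definite SCV covariances admits cross-correlations that make second-order identification impossible. The solution runs in polynomial time. When $K\ge 2d+7$, a randomized version with failure probability at most $\eta$ needs $O(N^2K^2+N^3K\log(K/\eta))$ operations given the data covariance, compared with $O(N^3K^3)$ for analytic cross-correlation minimization (ACCM). We also derive necessary and sufficient identifiability conditions for arbitrary positive definite SCV covariances and arbitrary patterns of correlated dataset pairs. These cover every case that ACCM identifies.**

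***Index Terms*—Joint Blind Source Separation, Independent Vector Analysis, Correlated Sources, Identifiability.**

## I. INTRODUCTION

Collections of related datasets, such as functional magnetic resonance imaging (fMRI) scans of many subjects, often contain latent sources that are dependent from one dataset to the next. Joint blind source separation (JBSS) uses this dependence to demix all the datasets together. Each group of corresponding sources, one from every dataset, is called a source component vector (SCV).

Independent vector analysis (IVA) [2] estimates SCVs that are mutually independent. Its Gaussian version, IVA-G [3], needs only covariances, and the conditions under which covariances identify uncorrelated SCVs are known exactly [4]–[6]. Multiset canonical correlation analysis (MCCA) [7] also separates uncorrelated SCVs, under conditions studied in [8]–[10].

Gabrielson, Akhonda, Lehmann and Adalı [1] introduced analytic cross-correlation minimization (ACCM), which replaces iterative optimization by eigendecomposition. Their main theorem concerns pre-whitened data with exact statistics and uncorrelated SCVs. It states that ACCM identifies the sources if and only if every SCV covariance has an eigenvalue that is unique in the combined spectrum. They also point out that SCVs in real data are typically correlated, a case that their theorem does not cover.

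This paper replaces the assumption of uncorrelated SCVs by a much weaker one. Distinct SCVs may be correlated inside every dataset and across an unknown set of dataset pairs, with no bound on the size of these correlations. We prove the following for $K$ datasets of $N\ge2$ sources.

1. Theorem 1 gives necessary and sufficient identifiability conditions for any positive definite SCV covariances and any family of correlation patterns. It also gives an analytic solution when the pattern is known.
2. Theorem 2, the main result, treats an unknown pattern in which each dataset belongs to at most $d$ affected pairs. For generic SCV covariances and exact statistics, a procedure that we call *analytic cycle voting* (ACV) recovers the sources, their alignment and the pattern whenever $K\ge2d+4$. Thus nearly half of the cross-covariance blocks may violate the usual model. Apart from $(K,d)=(5,1)$, no second-order method has such a guarantee for smaller $K$.
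3. Under the conditions of Theorem 2(a), ACV runs in polynomial time and is $\sqrt T$-consistent from $T$ samples for a fixed model with finite fourth moments. For $K\ge2d+7$, its randomized version has lower asymptotic complexity than ACCM.

By *analytic* we mean that a procedure consists of finitely many matrix operations, eigendecompositions and comparisons. It needs no initial guess or convergence criterion.

Section II sets up the model, and Section III derives the general identifiability conditions. Section IV develops ACV and proves the threshold. Section V compares the results with earlier methods, and Section VI treats sample covariances. Sections VII and VIII discuss limitations and conclude.

## II. JBSS PROBLEM FORMULATION

We observe $K\ge2$ datasets

$$\mathbf x^{[k]}=\mathbf A^{[k]}\mathbf s^{[k]}\in\mathbb R^N,\qquad k=1,\dots,K, \tag{1}$$

where $N\ge2$, the mixing matrices are invertible, and the sources have zero mean and finite variance. The $n$th SCV is $\mathbf s_n=[s_n^{[1]},\dots,s_n^{[K]}]^\top$. Its covariance $\mathbf C_{\mathbf s_n}$ has entries $c_n^{[k,l]}$. We do not whiten the data. The data covariance $\mathbf C_{\mathbf x}$ has blocks

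$$\mathbf C_{\mathbf x}^{[k,l]}=\mathbf A^{[k]}\boldsymbol\Sigma^{[k,l]}\mathbf A^{[l]\top},\qquad \boldsymbol\Sigma^{[k,l]}=\mathrm E\{\mathbf s^{[k]}\mathbf s^{[l]\top}\}. \tag{2}$$

The diagonal part of $\boldsymbol\Sigma^{[k,l]}$ is $\mathbf D^{[k,l]}=\operatorname{diag}(c_1^{[k,l]},\dots,c_N^{[k,l]})$. The remaining entries are covariances between distinct SCVs. We call the pair $(k,l)$ *clean* if $\boldsymbol\Sigma^{[k,l]}=\mathbf D^{[k,l]}$, and *contaminated* otherwise. The model of [1] has every pair clean, including the pairs $(k,k)$.

A matrix is *monomial* if it has exactly one nonzero entry in each row and column. The *frame* $[\mathbf B]$ of an invertible matrix $\mathbf B$ is its class under right multiplication by monomial matrices. Knowing $[\mathbf A^{[k]}]$ amounts to knowing the sources of dataset $k$ up to scale and permutation. The datasets are *aligned* when this permutation is the same for all $k$.

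A *pattern* $\mathcal G$ is a symmetric set of ordered pairs $(k,l)$, where $k=l$ is allowed. A model *follows* a family $\mathfrak F$ of patterns if all pairs of some $\mathcal G\in\mathfrak F$ are clean. Our main example is the family $\mathfrak F_d$ of patterns that, for each $k$, omit $(k,l)$ for at most $d$ indices $l\ne k$. These patterns may also omit any of the pairs $(k,k)$.

Given SCV covariances are *identifiable under* $\mathfrak F$ if the following holds. Whenever a model with these SCV covariances follows $\mathfrak F$, every model that follows $\mathfrak F$ and has the same $\mathbf C_{\mathbf x}$ has the same frames. The SCV covariances of the competing model are unrestricted.

## III. IDENTIFIABILITY FOR GENERAL CORRELATION PATTERNS

### A. A linear system for the mixing matrices

Given a pattern $\mathcal G$ of clean pairs, consider the linear equations

$$\mathbf U^{[k]}\mathbf C_{\mathbf x}^{[k,l]}=\mathbf C_{\mathbf x}^{[k,l]}\mathbf V^{[l]\top},\qquad (k,l)\in\mathcal G, \tag{3}$$

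in $2K$ unknown $N\times N$ matrices. Solving such a system and eigendecomposing a generic solution is a known approach to joint block diagonalization [11], [12], which we adapt here.

We call $\mathcal G$ *separating* if, for all $n\ne m$, the equations

$$a_k\,c_m^{[k,l]}+c_n^{[k,l]}\,b_l=0,\qquad (k,l)\in\mathcal G, \tag{4}$$

have only the solution $\mathbf a=\mathbf b=\mathbf 0$ in $\mathbb R^K$.

### B. Identifiability conditions

**Theorem 1 (general identifiability conditions):**

*(a) If $\mathcal G$ is a separating pattern of clean pairs, then for almost every solution of (3), each $\mathbf U^{[k]}$ has distinct real eigenvalues and eigenvector frame $[\mathbf A^{[k]}]$.*

*(b) Positive definite SCV covariances are identifiable under $\mathfrak F$ if and only if $\mathcal G\cap\mathcal G'$ is separating for all $\mathcal G,\mathcal G'\in\mathfrak F$. Sufficiency does not need positive definiteness.*

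*Proof:* (a) Put $\tilde{\mathbf U}^{[k]}=(\mathbf A^{[k]})^{-1}\mathbf U^{[k]}\mathbf A^{[k]}$, and define $\tilde{\mathbf V}^{[k]}$ in the same way. Then (3) becomes

$$\tilde{\mathbf U}^{[k]}\mathbf D^{[k,l]}=\mathbf D^{[k,l]}\tilde{\mathbf V}^{[l]\top}.$$

For $n\neq m$, its $(n,m)$ entry is (4) with $a_k=\tilde U^{[k]}_{nm}$ and $b_l=-\tilde V^{[l]}_{mn}$. Hence every $\tilde{\mathbf U}^{[k]}$ is diagonal.

One solution is $\tilde{\mathbf U}^{[k]}=\tilde{\mathbf V}^{[k]}=\boldsymbol\Lambda\triangleq\operatorname{diag}(1,\dots,N)$. The solutions for which some $\tilde{\mathbf U}^{[k]}$ has a repeated diagonal entry therefore lie in finitely many proper subspaces. This proves (a).

(b) *Sufficiency.* Let the true model be clean on $\mathcal G$. Let a competitor with mixing matrices $\mathbf B^{[k]}$ be clean on $\mathcal G'$. Then $\mathbf U^{[k]}=\mathbf V^{[k]}=\mathbf B^{[k]}\boldsymbol\Lambda(\mathbf B^{[k]})^{-1}$ solves (3) on $\mathcal G\cap\mathcal G'$. By the proof of (a), $\mathbf A^{[k]}$ diagonalizes this matrix. Its eigenvalues are distinct, so $[\mathbf B^{[k]}]=[\mathbf A^{[k]}]$.

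*Necessity.* Let $(\mathbf a,\mathbf b)\ne\mathbf 0$ solve (4) on $\mathcal G\cap\mathcal G'$ for some $n\ne m$. With $\mathbf e_n$ denoting the standard basis vectors, define

$$\mathbf P_k=\mathbf I+\varepsilon\,(a_k\mathbf e_n\mathbf e_m^\top+b_k\mathbf e_m\mathbf e_n^\top).$$

The only off-diagonal entries of $\mathbf P_k\mathbf D^{[k,l]}\mathbf P_l^\top$ that can be nonzero are

$$\varepsilon\big(a_kc_m^{[k,l]}+c_n^{[k,l]}b_l\big)\quad\text{and}\quad\varepsilon\big(a_lc_m^{[k,l]}+c_n^{[k,l]}b_k\big).$$

Both vanish on $\mathcal G\cap\mathcal G'$.

For $(k,l)\in\mathcal G'\setminus\mathcal G$, choose $\mathbf E^{[k,l]}$ with zero diagonal so that $\mathbf P_k(\mathbf D^{[k,l]}+\mathbf E^{[k,l]})\mathbf P_l^\top$ is diagonal. This is a square linear system whose coefficient matrix is the identity at $\varepsilon=0$. For small $\varepsilon$ it has a unique solution, of size $O(\varepsilon)$. Uniqueness gives $\mathbf E^{[l,k]}=\mathbf E^{[k,l]\top}$. Set $\mathbf E^{[k,l]}=\mathbf 0$ for all other pairs.

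For small $\varepsilon\ne0$, the blocks $\boldsymbol\Sigma^{[k,l]}=\mathbf D^{[k,l]}+\mathbf E^{[k,l]}$ form a positive definite matrix. They define a model that has the given SCV covariances and is clean on $\mathcal G$. The sources $\mathbf P_k\mathbf s^{[k]}$, mixed by $\mathbf A^{[k]}\mathbf P_k^{-1}$, give the same observations and are clean on $\mathcal G'$. Some $\mathbf P_k$ is not monomial, so the frames differ. ∎

To apply part (a), one must know which pairs are clean. The family $\mathfrak F_d$ is in general too large to search, and the next section avoids that search.

## IV. A CYCLE-BASED SOLUTION FOR UNKNOWN PATTERNS

We use the following genericity condition. It places no restriction on the covariances between distinct SCVs.

**Assumption G:** All $c_n^{[k,l]}$ with $k\ne l$ are nonzero. For each fixed $n\ne m$, the numbers

$$r_{kl}=\log\big|c_n^{[k,l]}/c_m^{[k,l]}\big|,\qquad k<l,$$

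are linearly independent over $\mathbb Q$.

There are countably many nontrivial rational relations, and each defines a null set. Thus Assumption G holds for almost every choice of SCV covariance or correlation matrices.

In Sections IV.A and IV.B, the model follows $\mathfrak F_d$, Assumption G holds, and $K\ge2d+4$. Each dataset then forms a clean pair with at least $\delta$ others, where

$$\delta\triangleq K-1-d,\qquad \delta\ge d+3,\qquad \delta\ge K/2+1. \tag{5}$$

### A. Candidate frames by eigendecomposition

Fix $k$. For an ordered triple $(i,l,j)$ of distinct datasets other than $k$, form

$$\mathbf H=\mathbf C_{\mathbf x}^{[k,i]}\big(\mathbf C_{\mathbf x}^{[l,i]}\big)^{-1}\mathbf C_{\mathbf x}^{[l,j]}\big(\mathbf C_{\mathbf x}^{[k,j]}\big)^{-1}. \tag{6}$$

If the inverses exist and $\mathbf H$ has $N$ distinct real eigenvalues, the triple *votes* for the eigenvector frame of $\mathbf H$. Otherwise it abstains. This applies the eigenvalue method for three-way arrays [13], [14] around a cycle of four datasets.

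**Lemma 1:** *More than $1/16$ of the triples vote for $[\mathbf A^{[k]}]$.*

*Proof:* If the four pairs in (6) are clean, then

$$\mathbf H=\mathbf A^{[k]}\,\mathbf D^{[k,i]}(\mathbf D^{[l,i]})^{-1}\mathbf D^{[l,j]}(\mathbf D^{[k,j]})^{-1}\,(\mathbf A^{[k]})^{-1}.$$

The logarithms of the moduli of its $n$th and $m$th eigenvalues differ by $r_{ki}-r_{li}+r_{lj}-r_{kj}\ne0$. The triple therefore votes for $[\mathbf A^{[k]}]$.

For $l\ne k$, let $p_l$ count the $i\notin\{k,l\}$ for which $(k,i)$ and $(i,l)$ are both clean. By (5),

$$\sum_{l\ne k}p_l\ge\delta(\delta-1)\ge\frac{K(K+2)}4>\frac{(K-1)(K+3)}4 .$$

By convexity, the number of triples with four clean pairs is

$$\sum_{l\ne k}p_l(p_l-1)>(K-1)\cdot\frac{K+3}4\cdot\frac{K-1}4>\frac{(K-1)(K-2)(K-3)}{16}.\qquad ∎$$

The Misra–Gries procedure [15] with 16 counters reads a sequence using at most 16 equality tests per item. It returns at most 16 distinct items, including every item that occupies more than $1/17$ of the sequence. We apply it to the votes, using the fact that $[\mathbf B]=[\mathbf B']$ exactly when $\mathbf B^{-1}\mathbf B'$ is monomial. This gives each dataset a list of at most 16 frames that contains the true one.

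### B. Links between candidates

A *candidate* is a pair $x=(k,[\mathbf B])$. It is *true* if $[\mathbf B]=[\mathbf A^{[k]}]$, and *false* otherwise. Candidates $(k,[\mathbf B])$ and $(l,[\mathbf B'])$ with $k\ne l$ are *linked over* $\{k,l\}$ if

$$\mathbf M=\mathbf B^{-1}\,\mathbf C_{\mathbf x}^{[k,l]}\,(\mathbf B')^{-\top}\ \text{ is monomial.} \tag{7}$$

A link over a clean pair is a *clean link*. Links have two basic properties.

**(L1)** A candidate has at most one neighbor in each other dataset. Indeed, (7) forces $[\mathbf B']=[\mathbf C_{\mathbf x}^{[l,k]}\mathbf B^{-\top}]$.

**(L2)** Two true candidates are linked exactly when their pair is clean. Indeed, $\boldsymbol\Sigma^{[k,l]}$ has nonzero diagonal entries, so it is monomial exactly when it is diagonal. By (L1), a clean link therefore never joins a true candidate to a false one.

Contaminated pairs can give a false candidate as many as $d$ links. The next lemma limits the clean links among false candidates, however those candidates were produced.

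**Lemma 2:** *Let $\mathcal X$ be a nonempty finite set of false candidates, viewed as a graph whose edges are the clean links. Let $\mu_x$ be the number of members of $\mathcal X$ in the dataset of $x$.*

*(i) The graph has at most $\sum_{x\in\mathcal X}\mu_x$ edges.*

*(ii) If every $\mu_x\le15$, then some vertex has degree at most 5.*

*Proof:* Passing to a connected component can only decrease $\mu_x$, so we assume that $\mathcal X$ is connected.

*Step 1: a scalar attached to each candidate.* For $x=(k,[\mathbf B])$, put $\mathbf Q_x=(\mathbf A^{[k]})^{-1}\mathbf B$. Fix $x_0\in\mathcal X$. Since $\mathbf Q_{x_0}$ is invertible and not monomial, some column $i$ has two nonzero entries. Row $i$ of $\mathbf Q_{x_0}^{-1}$ is nonzero, so there are $n\ne m$ with $(\mathbf Q_{x_0})_{ni}(\mathbf Q_{x_0}^{-1})_{im}\ne0$. For these $n,m$, define

$$\alpha_x=\max_i\big|(\mathbf Q_x)_{ni}(\mathbf Q_x^{-1})_{im}\big|,\qquad \beta_x=\max_i\big|(\mathbf Q_x)_{mi}(\mathbf Q_x^{-1})_{in}\big|.$$

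These numbers depend only on the frame, and $\alpha_{x_0}>0$.

If $xy$ is an edge over $\{k,l\}$, then $[\mathbf Q_y]=[\mathbf D^{[k,l]}\mathbf Q_x^{-\top}]$. Substitution gives

$$\alpha_y=\exp(r_{kl})\,\beta_x,\qquad \alpha_x=\exp(r_{kl})\,\beta_y .$$

By connectivity there are two cases. If $\alpha_x$ and $\beta_x$ are both positive at every vertex, set $\theta_x=\frac12\log(\alpha_x/\beta_x)$. Otherwise exactly one is positive at every vertex, and we set $\theta_x=\log\alpha_x$ or $\theta_x=-\log\beta_x$ accordingly. In both cases,

$$\theta_x+\theta_y=r_{kl}\quad\text{for every edge $xy$ over }\{k,l\}. \tag{8}$$

*Step 2: proof of (i).* By (L1), the edges over one pair of datasets form a matching. Number them $1,2,\dots$, separately for each pair. Both ends of an edge numbered $j$ have $\mu_x\ge j$.

The edges numbered $j$ lie over distinct pairs, so their values $r_{kl}$ are independent over $\mathbb Q$. By (8), these values lie in the rational span of $\{\theta_x:\mu_x\ge j\}$. There are thus at most $|\{x:\mu_x\ge j\}|$ such edges. Summing over $j$ proves (i).

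*Step 3: a bipartite subgraph with small cuts.* For (ii), suppose that every degree is at least 6. For each pair $e$ of distinct datasets, Assumption G provides a $\mathbb Q$-linear functional $\varphi_e$ on the rational span of the $r$'s and $\theta$'s that equals 1 on $r_e$ and 0 on the other $r$'s. Put $f_e(x)=\varphi_e(\theta_x)$. By (8), every edge $xy$ satisfies

$$f_e(x)+f_e(y)=\begin{cases}1,& xy\text{ lies over }e,\\ 0,&\text{otherwise.}\end{cases} \tag{9}$$

Choose a pair $e_0$ that carries an edge, and let $\mathcal Y_0=\{x:f_{e_0}(x)\ne0\}$. This set is nonempty. An edge not over $e_0$ that has one end in $\mathcal Y_0$ has both ends there, with opposite signs of $f_{e_0}$. These edges therefore form a bipartite graph $\Gamma$ on $\mathcal Y_0$. Write $\sigma(x)=\operatorname{sign}f_{e_0}(x)$.

We claim that every $\mathcal Y\subseteq\mathcal Y_0$ with $|\mathcal Y|\ge2$ splits into nonempty parts $\mathcal Y',\mathcal Y''$ joined by $h$ edges of $\Gamma$, where

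$$h\le\min(15,|\mathcal Y'|,|\mathcal Y''|). \tag{10}$$

This is clear if $\mathcal Y$ spans no edge of $\Gamma$. Otherwise, let it span an edge over $e$. By (9), the function $\sigma f_e$ changes by $\pm1$ across edges of $\Gamma$ over $e$, and is constant across the other edges of $\Gamma$. Take $\mathcal Y'$ to be the set where it attains its maximum on $\mathcal Y$. This is a proper subset. The crossing edges all lie over $e$, so they form a matching of size at most 15. This proves (10).

Let $E(\mathcal Y)$ count the edges of $\Gamma$ inside $\mathcal Y$. For $0<b\le a$, concavity of the binary entropy gives

$$a\log_2a+b\log_2b+2b\le(a+b)\log_2(a+b).$$

Induction with (10) now yields $2E(\mathcal Y)\le|\mathcal Y|\log_2|\mathcal Y|$. This is the standard induction for subgraphs of a hypercube [16].

*Step 4: proof of (ii).* For nonempty $\mathcal Y\subseteq\mathcal Y_0$, define

$$\Delta(\mathcal Y)=\sum_{x\in\mathcal Y}\deg_{\mathcal X}(x)-2E(\mathcal Y)\ \ge\ |\mathcal Y|\,(6-\log_2|\mathcal Y|).$$

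The right side is concave in $|\mathcal Y|$, and equals 32 at both 16 and 32. Hence

$$\Delta(\mathcal Y)\ge2|\mathcal Y|\ \text{ if }|\mathcal Y|\le16,\qquad \Delta(\mathcal Y)\ge32\ \text{ if }16\le|\mathcal Y|\le32. \tag{11}$$

The number $\Delta(\mathcal Y_0)$ counts the ends in $\mathcal Y_0$ of edges over $e_0$. Thus $\Delta(\mathcal Y_0)\le\min(30,|\mathcal Y_0|)$, and (11) forces $|\mathcal Y_0|>16$.

Choose a smallest $\mathcal Y\subseteq\mathcal Y_0$ with $|\mathcal Y|>16$ and $\Delta(\mathcal Y)\le30$, and split it as in (10). Then

$$\Delta(\mathcal Y')+\Delta(\mathcal Y'')=\Delta(\mathcal Y)+2h.$$

Each part has $\Delta\ge2h$. This follows from (11) if the part has at most 16 vertices, and from minimality otherwise. Consequently each part has $\Delta\le\Delta(\mathcal Y)\le30$, so by minimality each has at most 16 vertices. Then $16<|\mathcal Y|\le32$, and (11) gives $\Delta(\mathcal Y)\ge32$, a contradiction. ∎

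### C. Identifiability conditions of the ACV estimator

Let $\mathcal L$ be the set of all listed candidates, with all links as edges. The *$\delta$-core* of a graph is what remains after repeatedly deleting vertices of degree below $\delta$ [17]. It contains every subgraph of minimum degree at least $\delta$. ACV selects one candidate per dataset by the following rule.

**Pruning rule.** While $|\mathcal L|>K$, choose a vertex $x$ of minimum degree in $\mathcal L$.

- For each set $\mathcal N$ of exactly $\delta$ neighbors of $x$, run a *trial*. In a copy of $\mathcal L$, keep only the members of $\mathcal N\cup\{x\}$ in their respective datasets, and leave the other datasets unchanged. Then compute the $\delta$-core.
- If some core has exactly one candidate in every dataset, return it. Otherwise delete $x$ from $\mathcal L$.

If the loop ends, return $\mathcal L$.

Finally, traverse a spanning tree of the returned graph. Reorder the columns of each newly reached matrix so that (7) is diagonal on the tree edge. The demixing matrices $\mathbf W^{[k]}$ are the inverses of the resulting matrices.

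**Theorem 2 (ACV identifiability conditions):** *Let $N\ge2$, and let the statistics be exact.*

*(a) Suppose that $K\ge2d+4$ and Assumption G holds. Then the SCV covariances are identifiable under $\mathfrak F_d$. For every model with these SCV covariances that follows $\mathfrak F_d$, ACV returns matrices such that*

$$\mathbf W^{[k]}\mathbf A^{[k]}=\boldsymbol\Lambda^{[k]}\boldsymbol\Pi,\qquad k=1,\dots,K,$$

*with each $\boldsymbol\Lambda^{[k]}$ diagonal and invertible, and $\boldsymbol\Pi$ a common permutation matrix. The returned links are exactly the clean pairs of distinct datasets.*

*(b) Suppose that $K\le2d+3$ and $(K,d)\ne(5,1)$. Then no positive definite SCV covariances are identifiable under $\mathfrak F_d$.*

*(c) For $(K,d)=(5,1)$, SCV covariances satisfying Assumption G are identifiable under $\mathfrak F_1$.*

*Proof:* (a) We first prove identifiability. A competing model supplies one candidate per dataset. On a pair that is clean in both models, the matrix in (7) is diagonal and invertible. Each of these candidates thus has at least $K-1-2d\ge3$ clean links to the others.

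By (L2), any false candidates among them would form a graph of clean links with minimum degree at least 3. Lemma 2(i) with $\mu_x=1$ bounds its average degree by 2. Hence all the candidates are true.

The same argument shows that a successful trial returns the true candidates. Indeed, each member of the returned core has at least $\delta-d\ge3$ clean links in that core.

We next show that pruning never deletes a true candidate. Initially $\mathcal L$ contains all true candidates, by Lemma 1. Suppose that it still does, and that the chosen vertex $x$ is true. By (L2), some trial uses a set $\mathcal N$ of true neighbors of $x$. We prove that this trial succeeds.

Call the $\delta+1=K-d$ datasets of $\mathcal N\cup\{x\}$ *fixed*. The true candidates form a graph of minimum degree at least $\delta$, so they all belong to the core. Let $\mathcal X$ be the set of false members of the core, and suppose that it is nonempty. Its members lie in the $d$ unfixed datasets.

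Take $y\in\mathcal X$, in dataset $l$. By (L1), $y$ has at most $d-1$ neighbors in unfixed datasets. It therefore has at least $\delta-d+1\ge4$ neighbors in fixed datasets. These neighbors are true, so the corresponding pairs are contaminated.

The same holds for each of the other $\mu_y-1$ members of $\mathcal X$ in dataset $l$. A fixed dataset has only one candidate, and that candidate has at most one neighbor in dataset $l$. Hence the members of $\mathcal X$ in dataset $l$ use disjoint sets of fixed datasets.

It follows that at least $4(\mu_y-1)$ contaminated pairs at $l$ carry no link of $y$. The number of clean links of $y$ in the core is thus at least

$$\delta-\big(d-4(\mu_y-1)\big)\ \ge\ 4\mu_y-1\ >\ 2\mu_y .$$

By (L2), all these links stay inside $\mathcal X$. Summing over $y$ contradicts Lemma 2(i). So $\mathcal X$ is empty and the trial succeeds.

Every pass of the loop therefore either returns the true candidates or deletes a false one. The rule ends with the true candidates, and (L2) identifies their links with the clean pairs. Their graph is connected because $\delta>K/2$. On a clean pair, (7) is diagonal exactly when the two matrices list the sources in the same order. The spanning tree thus aligns all datasets.

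(b) Let $j=\max(1,K-2d)\in\{1,2,3\}$ and $J=\{1,\dots,j\}$. Divide the other datasets into sets $J_1,J_2$, each of size at most $d$. Let $\mathcal G$ contain all pairs except:

- the pairs $(k,k)$;
- the pairs joining an odd member of $J$ to $J_1$;
- the pairs joining an even member of $J$ to $J_2$.

Define $\mathcal G'$ by exchanging $J_1$ and $J_2$. A member of $J$ loses at most $d$ partners, and any other dataset loses at most $\lceil j/2\rceil$. If $d=0$, there are no other datasets. If $d\ge1$, then $\lceil j/2\rceil\le d$ unless $(K,d)=(5,1)$. So both patterns lie in $\mathfrak F_d$.

No pair of $\mathcal G\cap\mathcal G'$ joins $J$ to its complement. Set $a_k=b_k=0$ outside $J$. Then (4) has $j(j-1)$ remaining equations in $2j$ unknowns, so it has a nonzero solution if $j\le2$.

For $j=3$, first suppose that all coefficients are nonzero, and put $\rho_{kl}=c_n^{[k,l]}/c_m^{[k,l]}$. A nonzero solution is

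$$a_k=\rho_{kl}\,\rho_{ki},\qquad b_k=-\rho_{li},\qquad \{k,l,i\}=\{1,2,3\}.$$

By continuity, the determinant of this $6\times6$ system vanishes for all values of the coefficients. Thus $\mathcal G\cap\mathcal G'$ is not separating, and Theorem 1(b) applies.

(c) The proofs of (L1), (L2) and Lemma 2 use only Assumption G. For $(K,d)=(5,1)$, each of two competing models contaminates at most two of the ten unordered pairs of distinct datasets. The pairs clean in both form a graph with at least six edges and minimum degree at least 2. On five vertices, such a graph is connected.

If one competing frame were false, all five would be false by (L2). They would then have at least six clean links, contrary to Lemma 2(i). ∎

### D. Analytic algorithm overview (ACV)

**Algorithm** Analytic Cycle Voting

**Input:** the blocks $\mathbf C_{\mathbf x}^{[k,l]}$ for $k\ne l$, and an upper bound $d\le\lfloor K/2\rfloor-2$
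**Output:** aligned demixing matrices $\mathbf W^{[k]}$, and the clean pairs

1. For each $k$, collect the votes from (6) and retain at most 16 frames.
2. Compute the links (7) among the retained candidates.
3. Apply the pruning rule.
4. Align the selected frames along a spanning tree, and invert them.

If no bound on $d$ is available, one may take $d=\lfloor K/2\rfloor-2$. The blocks $\mathbf C_{\mathbf x}^{[k,k]}$ are never read. The output is therefore unchanged by additive sensor noise of any covariance, provided that the noise is uncorrelated across datasets and with the sources.

As in [1], we count an $N\times N$ eigendecomposition as $O(N^3)$ operations and exclude the cost of forming the covariance. Arithmetic is exact.

**Proposition 1 (complexity):** *Assume the conditions of Theorem 2(a), and let $0<\eta<1$. Steps 1, 2 and 4 cost $O(N^3K^4)$ operations. A randomized version of these steps, with failure probability at most $\eta$, costs*

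$$O\big(N^2K^2+N^3K\log(K/\eta)\big).$$

*Step 3 costs $O(K^2)$ if $K\ge2d+7$, and $O(K^5)$ otherwise.*

*Proof:* Step 1 processes $O(K^4)$ triples at $O(N^3)$ operations each. Direct evaluation of step 2 costs $O(N^3K^2)$, and step 4 costs $O(N^3K)$.

In the randomized version, draw $q=\lceil9248\ln(K/\eta)\rceil$ independent uniform triples for each $k$. By Lemma 1 and the Chernoff bound, the true frame receives at most $q/17$ votes with probability at most

$$\exp\big(-\tfrac12\cdot\tfrac1{17^2}\cdot\tfrac q{16}\big)\le\eta/K .$$

So all lists contain the true frame with probability at least $1-\eta$. The proof of Theorem 2(a) needs only this fact and the bound of 16 on their sizes.

To test (7) faster, precompute the inverses of the $O(K)$ candidate matrices. Draw a standard Gaussian vector $\mathbf z$, and compute $\mathbf v_j=\mathbf M\boldsymbol\Lambda^j\mathbf z$ for $j=0,1,2$, where $\boldsymbol\Lambda=\operatorname{diag}(1,\dots,N)$. Matrix–vector products do this in $O(N^2)$ operations, and

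$$(\mathbf v_0)_i(\mathbf v_2)_i-(\mathbf v_1)_i^2=\sum_{n<m}M_{in}M_{im}(n-m)^2z_nz_m .$$

Almost surely, row $i$ of $\mathbf M$ has exactly one nonzero entry if and only if this expression vanishes and $(\mathbf v_0)_i\ne0$. That entry is then in column $(\mathbf v_1)_i/(\mathbf v_0)_i$. Checking that these columns are distinct decides whether $\mathbf M$ is monomial. All the link tests together cost $O(N^2K^2)$.

In step 3, whenever $|\mathcal L|>K$ there are false candidates, at most 15 per dataset. By Lemma 2(ii) and (L2), one of them has at most five clean links. The chosen vertex therefore has degree at most $d+5$.

If $K\ge2d+7$, then $\delta\ge d+6$ and no trial occurs, so the deletions cost $O(K^2)$ in total. Otherwise, each of at most $15K$ passes runs at most $\binom{d+5}{\delta}\le\binom{d+5}2$ trials, at a cost of $O(K^2)$ each. ∎

When $K\ge2d+7$ and $K\ge N\log(K/\eta)$, the randomized cost is $O(N^2K^2)$. This is linear in the number of entries of $\mathbf C_{\mathbf x}$.

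## V. RELATIONSHIP TO OTHER JBSS ALGORITHMS

### A. IVA-G

When every pair is clean, necessary and sufficient identifiability conditions are known from [3]–[6]. The new content of Theorem 1(b) concerns incomplete and unknown patterns.

IVA-G does not constrain the demixing matrices to be orthogonal, but it need not be exact for correlated SCVs. Up to a constant, its cost is

$$\tfrac12\sum_n\log\det\mathbf C_{\mathbf y_n}-\sum_k\log|\det\mathbf W^{[k]}|,$$

where $\mathbf C_{\mathbf y_n}$ is the covariance of the $n$th estimated SCV. Starting at the true sources, replace $s_n^{[k]}$ by $s_n^{[k]}+\varepsilon s_m^{[k]}$ for some $m\ne n$. The derivative of the cost at $\varepsilon=0$ is

$$\sum_l\big(\mathbf C_{\mathbf s_n}^{-1}\big)_{kl}\,\mathrm E\{s_m^{[k]}s_n^{[l]}\}.$$

This is nonzero if $\mathrm E\{s_m^{[k]}s_n^{[k]}\}$ is the only nonzero covariance between distinct SCVs. The true solution is then not a stationary point of IVA-G. Under Assumption G, ACV recovers it for every $K\ge4$.

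### B. ACCM and MCCA

Take the setting of [1], with unit variances and every pair clean. The pairs $(k,k)$ in (4) give $\mathbf b=-\mathbf a$, so (4) becomes

$$\operatorname{diag}(\mathbf a)\,\mathbf C_{\mathbf s_m}=\mathbf C_{\mathbf s_n}\operatorname{diag}(\mathbf a). \tag{12}$$

Let $\mathbf v$ be an eigenvector of $\mathbf C_{\mathbf s_m}$ whose eigenvalue is unique in the combined spectrum. Multiplying (12) by $\mathbf v$ gives $\operatorname{diag}(\mathbf a)\mathbf v=\mathbf 0$. The eigenvalue condition of [1] therefore implies separation, provided that for each SCV and each $k$, some such eigenvector has $v_k\ne0$.

The argument in [1] tacitly needs this proviso too. For example, take $K=3$, distinct correlations $c_n^{[1,2]}\in(0,1)$, and a third dataset uncorrelated with the first two. Every SCV has a unique eigenvalue, but any rotation of the third dataset's sources preserves all covariances.

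Theorem 1(a) also covers cases that ACCM does not. For $N=2$ and $K=3$, take SCV correlation matrices with off-diagonal entries $(0.1,0.2,0.3)$ and $(0.2,0.3,0.1)$. Their spectra coincide. However, the $(k,l)$ and $(l,k)$ entries of (12) force $a_k=a_l=0$ whenever $|c_1^{[k,l]}|\ne|c_2^{[k,l]}|$, so the full pattern is separating. A similar relabeling example for MCCA appears in [10].

ACCM and orthogonally constrained MCCA return sources that are uncorrelated within each dataset. They therefore cannot return the true sources when some pair $(k,k)$ is contaminated.

### C. Joint diagonalization and dependent source models

Generalized joint diagonalization [18] and double coupled tensor decomposition [14] model the supplied cross-statistics as diagonal in the source bases. ACV also determines which blocks have that form.

Other approaches admit dependence in different ways. Joint independent subspace analysis [19] places dependent sources in a common group and recovers the group's subspace. Mesters and Zwiernik [20] use restrictions on higher-order moments or cumulants. Xu et al. [21] allow arbitrary source correlation, with a mixing matrix that is common to all domains up to column scaling. In (1), the $K$ mixing matrices are unrelated.

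Two ideas used here come from robust group synchronization. One is the use of cycles to detect corrupted measurements [22]. The other is a bound on adversarial corruption at each vertex, with its natural barrier at one half [23]. In synchronization, a clean cycle has the identity as its product. Here the product (6) is unknown, and Lemma 2 supplies the constraint that makes recovery possible up to the exact threshold.

## VI. PERFORMANCE WITH SAMPLE COVARIANCES

Given a sample covariance $\hat{\mathbf C}_{\mathbf x}$ from $T$ samples, run the deterministic version of ACV with unit-norm eigenvectors, breaking ties by position in the lists. Its tests for zero involve determinants of blocks, discriminants of the matrices (6), and entries of matrices being tested for monomial form. Declare such a quantity zero when its magnitude is at most $T^{-1/4}$.

**Corollary 1:** *Fix a model satisfying the conditions of Theorem 2(a). Suppose that $\hat{\mathbf C}_{\mathbf x}-\mathbf C_{\mathbf x}=O_P(T^{-1/2})$, as holds for i.i.d. samples with finite fourth moments. Then ACV finds the clean pairs of distinct datasets with probability tending to one. Up to row scaling and a common permutation, its demixing matrices have error $O_P(T^{-1/2})$.*

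*Proof:* Compare this run with the exact run on $\mathbf C_{\mathbf x}$, which makes finitely many tests. Matrix inversion is smooth near an invertible matrix. Near a real matrix with distinct eigenvalues, the number of real eigenvalues is constant. The corresponding unit eigenvectors are smooth up to sign and order, and these choices do not affect frames or links.

Hence, as long as the two runs have agreed, the next tested quantity differs from its exact value by $O_P(T^{-1/2})$. An exact zero falls below the threshold with probability tending to one, and a nonzero value stays above it with probability tending to one. By induction, all decisions agree with probability tending to one. The outputs then come from the same cycles (6), and smoothness gives the error bound. ∎

## VII. DISCUSSION

Theorem 2 counts contaminated pairs of datasets, regardless of how many entries of a block are affected. It gives no recovery guarantee when every pair is contaminated. Part (b) shows that some further structure is then necessary, and the proof of Theorem 1 shows that arbitrarily weak cross-correlations already prevent exact identification.

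Some restriction on the SCV covariances is also unavoidable. Suppose that two SCVs have the one-factor form $c_n^{[k,l]}=u_ku_l$ and $c_m^{[k,l]}=v_kv_l$ for $k\ne l$, with nonzero loadings. Then $a_k=u_k/v_k$ and $b_k=-v_k/u_k$ solve (4) for all $k\ne l$. Such covariances violate Assumption G and, if positive definite, are not identifiable even under $\mathfrak F_0$. Theorem 1 decides identifiability in nongeneric cases, but we do not give a polynomial-time algorithm for them when the pattern is unknown.

We report no numerical experiments. Corollary 1 is asymptotic for a fixed model and does not assert statistical efficiency, and the constant in the number of sampled cycles has not been optimized. In practice, ACV could select the clean pairs and initialize a nonorthogonal joint diagonalization restricted to those pairs.

## VIII. CONCLUSION

Analytic JBSS remains possible when distinct SCVs are correlated within every dataset and across many unknown pairs of datasets. For generic SCV covariances and exact statistics, ACV recovers and aligns the sources when each dataset is contaminated with at most $\lfloor K/2\rfloor-2$ others. For $K\ge4$ with $K\ne5$, no second-order method can guarantee recovery for a larger number. For $K\ge2d+7$, the randomized solution also has lower asymptotic complexity than ACCM.
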